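# Admissible minimax and sparsity-adaptive estimation for gamma-distributed observations using compound Poisson mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample variances and average waiting times often come in long sequences whose underlying means are mostly close to one unknown value. We construct a prior for $n\ge3$ gamma means whose posterior mean has three properties under Kullback-Leibler loss. It is minimax, and it strictly dominates the best equivariant estimator at every parameter value. It is admissible. If all but $s=o(n)$ means are equal, its maximum risk is $\{1+o(1)\}s\log(n/s)$, which we show to be the minimax risk of the sparse problem. The estimator uses neither $s$ nor the common mean, the signals may be arbitrarily large or small, and the shape parameters, which must exceed one, may be unequal. The starting point is an exact identity: the risk of a posterior mean equals the risk of the Bayes predictive density based on one exponential observation fewer. It shows that the gamma counterpart of Stein's harmonic prior is a spike-and-slab prior.

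## 1 Introduction

A gene expression study yields thousands of sample variances, and a hospital registry yields an average length of stay for each of many groups of patients. Such statistics are modeled by gamma distributions with known shapes. Typically, a few of their means are exceptional and the rest lie near a grand mean. Hamura et al. (2024) introduced global-local priors for this situation, based on shape-scale inverse-gamma mixtures. They proved tail-robustness and Kullback-Leibler super-efficiency, which are statements about one coordinate with the global parameters fixed. Two questions about the risk of the whole vector remain. How much can any method gain from sparsity when the grand mean and the number of signals are unknown? Can this gain be obtained without losing anything when the means are not sparse?

This paper answers both questions. The minimax Kullback-Leibler risk with $s$ signals is $s\log(n/s)$ to first order, whereas the unrestricted minimax risk is of order $n$. A single posterior mean attains the former asymptotically, for all $s=o(n)$, and the latter exactly, for every $n\ge3$. It is also admissible, and it satisfies a finite-sample oracle inequality that covers approximate sparsity. Moreover, any proper prior, including those of Hamura et al. (2024), yields an admissible minimax estimator once a particular multiplicative random effect is added to it.

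The simultaneous estimation of gamma scale parameters goes back to Berger (1980), who improved on the standard estimators by solving differential inequalities. DasGupta (1986) considered weighted quadratic losses, and Dey et al. (1987) considered entropy loss. We are not aware of an improved estimator in this literature that is known to be admissible or to be optimal under sparsity. On the sparse side, Donoho and Jin (2006) proved asymptotic minimaxity of false discovery rate thresholding for exponential data under squared error on the log scale. There the null mean is known and all signals exceed it. Sharp sparse minimax constants are also known for normal means (Donoho et al., 1992; Abramovich et al., 2006) and Poisson means (Yano et al., 2021).

On the Bayesian side, the closest work is Li and Komaki (2026). For gamma models of fixed dimension at least three, they showed that the potential of a random walk gives a *predictive density* dominating the Jeffreys predictive density. We borrow their beta-gamma coupling, their use of Jensen's inequality and the idea of a potential prior. Our risk identity carries these tools over to point estimation. It plays the role of the links between estimation and prediction or information in the normal model (George et al., 2006) and the Poisson model (Atar and Weissman, 2012). The walk of Li and Komaki moves all coordinates at each step. The identity leads instead to a walk that moves one coordinate at a time, and this fits sparsity. Mixing superharmonic priors over their centers is an idea of George (1986), building on Stein (1981). Our admissibility proof uses the method of Blyth (1951) with logarithmic cutoffs, as do Brown et al. (2008) and Li and Komaki (2026). Most of our work goes into showing that the resulting estimator attains the sharp sparse constant.

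Section 2 introduces the model and the prior. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 Bayesian estimation for gamma-distributed observations

### 2.1 Settings and models

We observe independent variables
$$
y_i\mid\lambda_i\sim{\rm Ga}(\delta_i,\delta_i/\lambda_i),\qquad i=1,\dots,n,
$$
where the second argument is the rate and the shapes $\delta_i>1$ are known. The loss of an estimate $a\in(0,\infty)^n$ is the Kullback-Leibler divergence between the true and fitted sampling distributions,
$$
D^{\rm KL}(\lambda,a)=\sum_{i=1}^n\delta_i\,\ell(\lambda_i,a_i),\qquad \ell(\lambda_i,a_i)=\frac{\lambda_i}{a_i}-1-\log\frac{\lambda_i}{a_i}.
$$
The risk is $R(\lambda,\hat\lambda)=E\,D^{\rm KL}(\lambda,\hat\lambda)$, and the Bayes estimator is the posterior mean.

Put $k_i=\delta_i-1$. The best equivariant estimator $(\delta_iy_i/k_i)_{i\le n}$ has the constant risk
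$$
R_0=\sum_{i=1}^n\delta_i\,r(\delta_i),\qquad r(\delta)=\psi(\delta)-\log(\delta-1),
$$
where $\psi$ is the digamma function. The risk of the maximum likelihood estimator $y$ exceeds $R_0$ by $\sum_i\delta_i\{1/k_i-\log(1+1/k_i)\}$. The condition $\delta_i>1$ is natural, since otherwise every equivariant estimator has infinite risk (see Komaki, 2026).

### 2.2 Compound Poisson mixture priors

Let $\theta_i=\log\lambda_i$. Let $J_1(u),\dots,J_n(u)$, $u\ge0$, be independent compound Poisson processes started at zero, where $J_i$ jumps at rate $\delta_i$ and its jumps have the Laplace density $(k_i/2)e^{-k_i|z|}$. Write $\nu_u$ for the law of $(J_1(u),\dots,J_n(u))$. For a probability measure $\mu$ on $\mathbb R^n$, define an improper prior for $\theta$ by
$$
H_\mu=\int_0^\infty\mu*\nu_u\,du. \tag{1}
$$
In words, we draw $\lambda$ from the base prior, multiply $\lambda_i$ by $e^{J_i(u)}$, and give the global parameter $u$ a flat prior. If $\mu$ is a point mass and the $J_i$ are replaced by Brownian motions, (1) is Stein's harmonic prior. Here $J_i(u)=0$ with probability $e^{-\delta_iu}$, so the same construction gives a hierarchical spike-and-slab prior.

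To handle an unknown grand mean and unbounded signals, we choose a heavy-tailed base prior. Let $w(t)=1/(1+t^2)$, and let $Q$ be a probability measure on $\mathbb R$ such that
$$
c_Q^{-1}w(t)\le Q([t,t+1])\le c_Q\,w(t),\qquad t\in\mathbb R, \tag{2}
$$
for some constant $c_Q$. The proposed prior is
$$
\theta_i=b+z_i\xi_i+J_i(u),\qquad z_i\mid\varepsilon\sim{\rm Ber}(\varepsilon),\qquad \xi_i\sim Q, \tag{3}
$$
with all local variables independent given $\omega=(b,\varepsilon,u)$. The global parameter $\omega$ has density proportional to $w(b)$ on $\Omega=\mathbb R\times[0,1]\times[0,\infty)$. Thus the log grand mean $b$ is Cauchy, $\varepsilon$ is uniform and $u$ is flat. This prior has the form (1).

The Cauchy distribution satisfies (2). Another example comes from the inverse rescaled beta (IRB) mixture of Hamura et al. (2024) with $a=\beta=\tau=1$. By their Theorem S1, the density of $\log\lambda_i$ under that prior is of order $t^{-2}$ as $t\to-\infty$ and is exponentially small as $t\to\infty$. Its symmetrization therefore satisfies (2).

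### 2.3 Marginal densities and the posterior mean

Let $T_i=\log(\delta_iy_i)$ and $f_\alpha(z)=\exp(\alpha z-e^z)/\Gamma(\alpha)$. Then $T=(T_1,\dots,T_n)$ has density $P_\theta(t)=\prod_jf_{\delta_j}(t_j-\theta_j)$. Let $P^{(i)}_\theta$ be the same density with $\delta_i$ replaced by $k_i$.

We call a nonzero measure $H$ on $\mathbb R^n$ *regular* if $\sup_zH(z+[0,1]^n)<\infty$. Every proper prior is regular. For a regular prior, the functions
$$
m(t)=\int P_\theta(t)H(d\theta),\qquad m_i(t)=\int P^{(i)}_\theta(t)H(d\theta)
$$
are positive, bounded and continuous. Since $k_ie^{-z}f_{\delta_i}(z)=f_{k_i}(z)$, the posterior mean is
$$
\hat\lambda^H_i=\frac{\delta_iy_i}{k_i}\,\frac{m_i(T)}{m(T)}. \tag{4}
$$
We write $\hat\lambda^*$ for the posterior mean under (3). For this prior, $m$ and $m_i$ are integrals over the three global parameters of products of univariate densities.

## 3 Theoretical properties

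### 3.1 An exact risk identity

Write ${\rm KL}(p\|q)=\int p\log(p/q)$, and let $T^{(i)}$ have density $P_\theta^{(i)}$.

**Theorem 1.** *For every $n\ge1$, every regular prior $H$, every $\lambda$ and every $i$,*
$$
\begin{aligned}
E\,\ell(\lambda_i,\hat\lambda_i^H)&=r(\delta_i)+E\log m_i(T^{(i)})-E\log m(T)\\
&={\rm KL}(P_\theta\|m)-{\rm KL}(P_\theta^{(i)}\|m_i).
\end{aligned}
$$

To interpret this, regard $\delta_iy_i$ as the sum of a gamma variable of shape $k_i$ and an independent exponential variable. By sufficiency and the chain rule, the last expression is the Kullback-Leibler risk of the Bayes predictive density for that exponential variable, given all the other data. The equality holds at each $\lambda$, and not only on average over the prior.

### 3.2 Minimaxity and admissibility

**Theorem 2.** *Let $n\ge3$, let $\mu$ be any probability measure on $\mathbb R^n$, and let $H=H_\mu$. Then $H$ is regular, and the following hold.*

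(i) *$R(\lambda,\hat\lambda^H)<R_0$ for every $\lambda\in(0,\infty)^n$, and $R_0$ is the minimax risk.*

(ii) *$\hat\lambda^H$ is admissible.*

The theorem applies to $\hat\lambda^*$. It also applies when $\mu$ is one of the hierarchical priors of Hamura et al. (2024) with proper hyperpriors. By contrast, their estimators with fixed global parameters are not minimax. Their tail-robustness theorem gives $\hat\lambda_i/y_i\to1$ as $y_i\to\infty$, so by Fatou's lemma the maximum risk is at least the risk of $y$.

The condition $n\ge3$ cannot be removed. For $n\le2$, the proof of (ii) applies to Lebesgue measure and recovers the admissibility of the best equivariant estimator.

### 3.3 Sharp adaptation under sparsity

We now assume that $1<\delta_-\le\delta_i\le\delta_+<\infty$ for all $i$. For $1\le s\le n$, put $L_s=3+\log(n/s)$. The following is our main result.

**Theorem 3.** *There is a constant $C$, depending only on $\delta_-$, $\delta_+$ and $Q$, with the following property. For every $n\ge3$, $\lambda\in(0,\infty)^n$, $\beta_0>0$ and $S\subset\{1,\dots,n\}$ with $s=|S|\ge1$,*
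$$
R(\lambda,\hat\lambda^*)\le s\log\frac ns+C\Big\{s\log L_s+\sum_{i\notin S}\delta_i\,\ell(\lambda_i,\beta_0)\Big\}.
$$

No condition is placed on $\beta_0$ or on the means indexed by $S$. The last sum allows the other means to be merely close to $\beta_0$.

The leading constant is optimal. Let $\Theta_s$ be the set of $\lambda\in(0,\infty)^n$ that have at least $n-s$ equal coordinates.

**Theorem 4.** *There is a constant $C$, depending only on $\delta_-$, $\delta_+$ and $Q$, such that for all $n\ge3$ and $1\le s\le n$,*
$$
s\log\frac ns-Cs\log L_s\le\inf_{\hat\lambda}\sup_{\lambda\in\Theta_s}R(\lambda,\hat\lambda)\le\sup_{\lambda\in\Theta_s}R(\lambda,\hat\lambda^*)\le s\log\frac ns+Cs\log L_s.
$$
*In particular, whenever $s/n\to0$, the minimax risk over $\Theta_s$ and the maximum risk of $\hat\lambda^*$ are both $\{1+o(1)\}s\log(n/s)$.*

The lower bound holds even when $s$ and the grand mean are known. Hence adaptation to both, and exact minimaxity over the whole parameter space, cost nothing to first order. The lower bound uses means far *below* the grand mean, a case excluded in Donoho and Jin (2006).

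Two facts produce the constant in Theorem 3. Let $\Lambda_i$ be the leave-one-out likelihood ratio of the heavy-tailed component against the full mixture at the $i$th observation. First, Theorem 1 lets us bound the contribution of a signal by $E\log(1+\Lambda_i)$, up to lower-order terms. Second, $\sum_i\Lambda_i\le n+1$ for every data set. Concavity then gives $s\log(n/s)$, whether or not the signals are detectable.

## 4 Discussion

Classical shrinkage theory for gamma means asks for uniform dominance, and sparse Bayesian theory asks for small risk near a common value. The estimator $\hat\lambda^*$ meets both requirements and is admissible.

The results are specific to the loss $D^{\rm KL}$, and we make no claim for quadratic losses or for the reversed divergence. The proof of Theorem 3 uses the mixing weight $\varepsilon$ in (3), so it does not establish sharp adaptation for a continuous global-local base prior, although Theorem 2 covers such priors. We have not determined the exact second-order term in Theorem 4, and we have not studied numerical performance.

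---

# Supplementary Material

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections S2 and S3 they may depend on $n$, the shapes and the prior. Elsewhere they depend only on $\delta_-$, $\delta_+$ and $Q$.

## S1 Preliminaries

We fix a coordinate, drop its index, and write $f=f_\delta$ and $k=\delta-1$.

**(P1)** Let $W$ be exponential with rate $k$, so that $e^{-W}\sim{\rm Beta}(k,1)$ and $Ee^{-W}=k/\delta$. If $Z$ has density $f_\delta$ and is independent of $W$, then $Z-W$ has density $f_k$. We may therefore take $T^{(i)}=T-W_ie_i$, where $W_i$ is independent of $T$ and $e_i$ is the $i$th unit vector. Also, $m_i(t)=E\,m(t+W_ie_i)$.

**(P2)** We have $w(x)w(z)/2\le w(x+z)\le2w(x)/w(z)$. For $\alpha\in\{k,\delta\}$, we have $f_\alpha(z)\le Ce^{-\alpha|z|}\le Cw(z)$. Splitting $\mathbb R$ into unit intervals and using (2) gives $cw\le Q*f_\alpha\le Cw$.

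**(P3)** The law of $J(u)$ has an atom of mass $e^{-\delta u}$ at zero. Its remaining part has a density $g_u$, which is a mixture of translates of the Laplace density and satisfies $\int(1+z^2)g_u(z)dz\le Cu$. With (P2), this gives
$$
g_u(x-z)\le e^{k|z|}g_u(x),\qquad c\,g_u\le g_u*f\le Cu\,w.
$$

**(P4)** The characteristic function $\Gamma(\delta+{\rm i}x)/\Gamma(\delta)$ of $f$ is integrable and has no zeros. That of $J(u)$ is $\exp\{-\delta ux^2/(k^2+x^2)\}$. Fourier inversion, split at $|x|=1$, gives
$$
\sup_tE f\{t-J(u)\}\le C(1+u)^{-1/2}.
$$

**(P5)** For $|x|\le1/2$,
$$
\int\frac{f(t-x)^2}{f(t)}dt=\{1-(e^x-1)^2\}^{-\delta}\le1+C\ell(e^x,1).
$$
Since $f$ has Fisher information $\delta$ for location, $\|\sqrt{f(\cdot-x)}-\sqrt f\|_2\le C|x|$ for all $x$.

**(P6)** If $\hat\lambda$ is the posterior mean, then
$$
E\{D^{\rm KL}(\lambda,a)\mid y\}=E\{D^{\rm KL}(\lambda,\hat\lambda)\mid y\}+D^{\rm KL}(\hat\lambda,a).
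$$

## S2 Proof of Theorem 1

Some unit cube has positive $H$-measure. Hence $m$ and $m_i$ are at least $c\exp\{-C\sum_j(|t_j|+e^{t_j})\}$. They are also bounded above, so their logarithms are integrable under both $P_\theta$ and $P_\theta^{(i)}$.

Write $\delta=\delta_i$, $k=k_i$ and $W=W_i$. By (4), $\lambda_i/\hat\lambda_i^H=ke^{\theta_i-T_i}(m/m_i)(T)$. Using $ke^{-z}f_\delta(z)=f_k(z)$ and $E(T_i-\theta_i)=\psi(\delta)$, we obtain
$$
E\,\ell(\lambda_i,\hat\lambda_i^H)=E\frac m{m_i}(T^{(i)})-1+r(\delta)+E\log m_i(T)-E\log m(T). \tag{S1}
$$
By (P1), $\partial m_i/\partial t_i=k(m_i-m)$, that is, $km/m_i=k-\partial\log m_i/\partial t_i$. Since $\Pr(W>v)=e^{-kv}$, Tonelli's theorem gives, for each $t$,
$$
\begin{aligned}
E\frac m{m_i}(t-We_i)&=E\int_0^Wk\frac m{m_i}(t-ve_i)\,dv\\
&=1-\log m_i(t)+E\log m_i(t-We_i).
\end{aligned}
$$
Setting $t=T$, taking expectations and substituting into (S1) proves the first equality.

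For the second, note that $\int f_\alpha\log f_\alpha=\alpha\psi(\alpha)-\alpha-\log\Gamma(\alpha)$ and $\psi(\delta)=\psi(k)+1/k$. Hence $\int f_\delta\log f_\delta-\int f_k\log f_k=r(\delta)$. ∎

## S3 Proof of Theorem 2

Let $M_u$ be the marginal density of $T$ under the prior $\mu*\nu_u$. By (P4), $\|M_u\|_\infty\le C(1+u)^{-n/2}$. Since $n\ge3$, the integral $m=\int_0^\infty M_u\,du$ converges uniformly and is bounded. As $m(t)\ge cH(t+[0,1]^n)$, the prior is regular. Similarly, for $x\ge1$,
$$
H(\|\theta\|\le x)\le C\int_{\|t\|\le2x}m(t)\,dt\le C\int_0^\infty\min\{1,x^nu^{-n/2}\}du\le Cx^2. \tag{S2}
$$

*Part (i).* Let $W_i'$ be an independent copy of $W_i$. Then $W_i'-W_i$ has the jump distribution of $J_i$. The generator of $(J_1,\dots,J_n)$ is therefore the bounded operator
$$
\mathcal Ag(t)=\sum_i\delta_i\big[E\,g\{t+(W_i'-W_i)e_i\}-g(t)\big].
$$
The jumps are symmetric, so $\partial M_u/\partial u=\mathcal AM_u$. Integration over $u$ gives $\mathcal Am=-M_0$.

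By (P1) and the inequality $\log x\le x-1$,
$$
E\Big\{\log\frac{m_i(T^{(i)})}{m(T)}\,\Big|\,T=t\Big\}\le\frac{E\,m\{t+(W_i'-W_i)e_i\}}{m(t)}-1.
$$
Multiplying by $\delta_i$, summing and applying Theorem 1 yields
$$
R(\lambda,\hat\lambda^H)\le R_0+E\frac{\mathcal Am(T)}{m(T)}=R_0-E\frac{M_0(T)}{m(T)}<R_0.
$$
Under independent inverse-gamma priors of shape $\alpha$ for the $\lambda_i$, the minimum posterior risk is $\sum_i\delta_ir(\delta_i+\alpha)$ for every $y$. Letting $\alpha\to0$ shows that the minimax risk is $R_0$.

*Part (ii).* Let $\rho=1+\|\theta\|$. For an integer $j\ge1$, put
$$
\chi_j(\theta)=\frac{\log(1+j/\rho)}{\log(1+j)},\qquad\phi=\chi_j^4,\qquad H_j=\phi H.
$$
Then $1/\rho\le\chi_j\le1$, and $H_j$ is finite by (S2). Moreover,
$$
\Big|\frac{d\chi_j}{d\rho}\Big|=\frac{j}{\rho(\rho+j)\log(1+j)},\qquad\Big|\frac{d\log\chi_j}{d\log\rho}\Big|\le1.
$$
A shift of $\theta$ by $z$ changes $\rho$ by a factor of at most $1+\|z\|$, and hence changes $\phi$ by a factor of at most $(1+\|z\|)^4$. Using $x\log(x/x')-x+x'\le(x-x')^2/x'$ and the mean value theorem, we get
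$$
\phi(\theta)\log\frac{\phi(\theta)}{\phi(\theta+z)}-\phi(\theta)+\phi(\theta+z)\le\frac{16(1+\|z\|)^{10}j^2}{\rho^2(\rho+j)^2\log^2(1+j)}. \tag{S3}
$$

Let $\tilde m$ and $\tilde m_i$ be the marginals under $H_j$. By Theorem 1, the difference $E\ell(\lambda_i,\hat\lambda_i^H)-E\ell(\lambda_i,\hat\lambda_i^{H_j})$ equals
$$
E\log\frac{\tilde m(T)}{\phi(\theta)m(T)}+E\log\frac{\phi(\theta)}{\phi(T^{(i)})}+E\log\frac{\phi(T^{(i)})m_i(T^{(i)})}{\tilde m_i(T^{(i)})}.
$$
Apply $\log x\le x-1$ to the first and third terms and integrate against $H_j$. The first term contributes at most $\int\tilde m\,dt-\int\phi\,dH=0$. The third contributes at most
$$
\int\phi\,m_i\,dt-\int\phi\,dH=\int\{E\phi(T^{(i)})-\phi(\theta)\}H(d\theta).
$$
These integrals are finite, because the law of $T^{(i)}-\theta$ is free of $\theta$ and has all moments. By (S3), and by (S2) on dyadic shells,
$$
\int\{R(\lambda,\hat\lambda^H)-R(\lambda,\hat\lambda^{H_j})\}\,dH_j\le\frac C{\log^2(1+j)}\sum_{l\ge0}\frac{j^2}{(2^l+j)^2}\le\frac C{\log(1+j)}, \tag{S4}
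$$
with $C$ independent of $j$.

Suppose that $\tilde\lambda$ has risk nowhere larger than that of $\hat\lambda^H$. Then (S4) also holds with $\tilde\lambda$ in place of $\hat\lambda^H$. Let $\underline m>0$ be the marginal under $\rho^{-4}H$, so that $\underline m\le\tilde m$ for all $j$. By (P6),
$$
\int\{D^{\rm KL}(\hat\lambda^{H_j},\hat\lambda^H)+D^{\rm KL}(\hat\lambda^{H_j},\tilde\lambda)\}\,\underline m(t)\,dt\to0.
$$
Along a subsequence, $\hat\lambda^{H_j}$ therefore converges almost everywhere to both $\hat\lambda^H$ and $\tilde\lambda$. Hence these two estimators agree almost everywhere. ∎

## S4 Lemmas

Subtracting $\log\beta_0$ from $\theta_i$, $T_i$ and $b$, we may assume that $\beta_0=1$. The prior density of $\omega$ is then proportional to $\pi(b)=w(b+\log\beta_0)/w(\log\beta_0)$. By (P2),
$$
w(b)/2\le\pi(b)\le2/w(b),
$$
and we use no other property of $\pi$.

For a fixed coordinate, define
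$$
p^0_\omega(t)=Ef\{t-b-J(u)\},\qquad p^1_\omega=Q*p^0_\omega,\qquad p_\omega=(1-\varepsilon)p^0_\omega+\varepsilon p^1_\omega.
$$
Define $p^-_\omega$ in the same way as $p_\omega$, with $f_k$ in place of $f$. Put
$$
h(\omega)=\|\sqrt{p_\omega}-\sqrt f\|_2,\qquad V=(1+b^2)(1+u),\qquad\sigma=\varepsilon+u,
$$
and let $\Omega_0=\{|b|\le1,\ \varepsilon\le1/2,\ u\le1\}$. When the coordinate matters, we write $p_{i,\omega}$, $h_i$, and so on.

**Lemma S1.**

(i) *For all $\omega$, $t$ and $v$,*
$$
p_\omega+p_\omega^1\le CVw,\qquad p_\omega\le CV^{-1/8}w^{-1/4},\qquad p^-_\omega(t-v)\le C(1+v^2)p^1_\omega(t).
$$

(ii) *On $\Omega_0$, we have $p^1_\omega\ge cw$ and*
$$
c\{f(t-b)+g_u(t-b)+\varepsilon w(t)\}\le p_\omega(t)\le f(t-b)+C\sigma w(t).
$$

(iii) *On $\Omega_0$, we have $|b|\le Ch$, and $\sigma\le Ch^2\{\log(e^2/\sigma)\}^{\delta_+}$ if $\sigma>0$. Outside $\Omega_0$, we have $h\ge c$.*

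(iv) *On $\Omega_0$, ${\rm KL}\{f(\cdot-\theta)\|p_\omega\}\le C\{\ell(e^\theta,1)+h^2\}$ for all $\theta\in\mathbb R$.*

*Proof.* (i) Both $p_\omega^0(t)$ and $p_\omega^1(t)$ are at most $CEw\{t-b-J(u)\}$. By (P2), this is at most $CVw(t)$, and also at most $C(1+u)w(b)/w(t)$. The geometric mean of the last bound and the bound in (P4), with weights $1/4$ and $3/4$, gives the second assertion. For the third, note that $f_k(z-v)$ and $(Q*f_k)(z-v)$ are both at most $C(1+v^2)(Q*f)(z)$, by (P2).

(ii) This follows from (i), (P2) and (P3), since $1-\varepsilon\ge1/2$ and $e^{-\delta u}\ge c$ on $\Omega_0$.

(iii) Let $\omega\in\Omega_0$ with $\sigma>0$. Define $x>0$ by $e^x=A\log(e^2/\sigma)$, where $A\ge1$. The component $p_\omega^1$ and the event that $J$ makes exactly one jump give
$$
\int_x^\infty p_\omega\ge c\,\varepsilon w(x)+c\,ue^{-kx}\ge c\,\sigma\{A\log(e^2/\sigma)\}^{-k}.
$$
A Chernoff bound gives $\int_x^\infty f\le2^\delta(\sigma/e^2)^{A/2}$. For a sufficiently large constant $A$, this is at most one quarter of the preceding lower bound for all $\sigma\le3/2$. Then $h^2\ge\frac14\int_x^\infty p_\omega$, which proves the bound on $\sigma$. In particular $\sigma\le Ch$, and so
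$$
c|b|\le\|f-f(\cdot-b)\|_1\le\|f-p_\omega\|_1+2(\varepsilon+\delta u)\le Ch.
$$

By (i), $\int\sqrt{fp_\omega}\le CV^{-1/16}$, so $h\ge1$ when $V$ is large. The function $h$ is jointly continuous in $(\delta,\omega)$. It vanishes only at $\omega=(0,0,0)$, because the characteristic function of $f$ has no zeros. Compactness now gives $h\ge c$ outside $\Omega_0$.

(iv) Put $\varphi=f(\cdot-b)$, so that $p_\omega\ge c\varphi$. If $|\theta-b|>1/2$, the divergence is at most $C+\delta\ell(e^\theta,e^b)\le C\ell(e^\theta,e^b)$. Otherwise we bound it by the $\chi^2$-divergence, which is at most
$$
2\int\frac{\{f(\cdot-\theta)-\varphi\}^2}{p_\omega}+2\int\frac{(\varphi-p_\omega)^2}{p_\omega}\le C\ell(e^\theta,e^b)+C\|\sqrt\varphi-\sqrt{p_\omega}\|_2^2
$$
by (P5). Finally, $\|\sqrt\varphi-\sqrt{p_\omega}\|_2\le h+C|b|$ and $\ell(e^\theta,e^b)\le C\{\ell(e^\theta,1)+b^2\}$. Since $|b|\le Ch$, the result follows. ∎

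The next lemma measures the effect of removing one exponential observation. Put $\gamma(t,v)=e^{-v}$ for $t\ge0$ and $\gamma(t,v)=k/\delta$ for $t<0$. By (P1),
$$
E\gamma(t,W)=k/\delta\quad\text{for every }t. \tag{S5}
$$

**Lemma S2.** *Let $\omega\in\Omega_0$, $t\in\mathbb R$, $v>0$ and $L\ge2$, and put $\gamma'=(1-1/L)\gamma(t,v)$. Then*
$$
\frac{p^-_\omega(t-v)}{w(t)}\le(Le^v)^C\Big\{\frac{p_\omega(t)}{w(t)}\Big\}^{\gamma'}.
$$

*Proof.* We have
$$
p^-_\omega(t-v)\le f_k(t-v-b)+(g_u*f_k)(t-v-b)+C\varepsilon(1+v^2)w(t).
$$
We compare these three terms with those of the lower bound in Lemma S1(ii). Since $p_\omega/w\le C$, a bound with any exponent in $[\gamma',1]$ suffices. This settles the third term.

For the second term, (P2) and (P3) give
$$
g_u(t-b-z)\le\{e^{k|z|}g_u(t-b)\}^{1-1/L}\{C(1+z^2)w(t)\}^{1/L}.
$$
Integrating against $f_k(z-v)\le Ce^{kv}e^{-k|z|}$ yields
$$
\frac{(g_u*f_k)(t-v-b)}{w(t)}\le Ce^{kv}L^3\Big\{\frac{g_u(t-b)}{w(t)}\Big\}^{1-1/L}.
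$$

For the first term, consider the ratio of $f_k(t-v-b)/w(t)$ to $\{f(t-b)/w(t)\}^{\gamma'}$. If $t<0$, the numerator is at most $C(1+t^2)e^{kt}$, and $f(t-b)/w(t)\ge ce^{\delta t}$. The ratio is then at most $C(1+t^2)e^{kt/L}\le CL^2$.

If $t\ge0$, put $x=e^{t-b}\ge1/e$. The numerator is at most $Cx^{\delta}\exp(-e^{-v}x)$, and $f(t-b)/w(t)\ge ce^{-x}$. The ratio is then at most $Cx^\delta\exp(-e^{-v}x/L)\le C(Le^v)^\delta$. ∎

From now on, let $n\ge4$. Let $\Pi$ be the posterior of $\omega$ given $T$, and let $\Pi_i$ be the posterior given $T_{-i}=(T_j)_{j\ne i}$. Both are proper by (P4). Let $p_i$, $p_i^1$ and $p_i^-$ be the mixtures of $p_{i,\omega}$, $p^1_{i,\omega}$ and $p^-_{i,\omega}$ over $\Pi_i$, and put
$$
\Lambda_i=p_i^1(T_i)/p_i(T_i).
$$
The following is a Bayesian counterpart of the gradient condition for maximum likelihood in mixtures (Lindsay, 1983).

**Lemma S3.** *For every value of $T$, $\sum_{i=1}^n\Lambda_i\le n+1$.*

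*Proof.* Let $F(\omega)=\prod_jp_{j,\omega}(T_j)$. Since $(1-\varepsilon)\partial p_{i,\omega}/\partial\varepsilon=p^1_{i,\omega}-p_{i,\omega}$,
$$
\sum_ip^1_{i,\omega}(T_i)\prod_{j\ne i}p_{j,\omega}(T_j)=nF+(1-\varepsilon)\frac{\partial F}{\partial\varepsilon}.
$$
The left side integrates against $\pi(b)d\omega$ to $(\sum_i\Lambda_i)\int F\pi\,d\omega$. On the right side, integration by parts gives
$$
\int_0^1(1-\varepsilon)\frac{\partial F}{\partial\varepsilon}\,d\varepsilon=\int_0^1F\,d\varepsilon-F|_{\varepsilon=0}\le\int_0^1F\,d\varepsilon.\qquad∎
$$

The last lemma controls the global parameters uniformly over the signals. For $N\subset\{1,\dots,n\}$, define
$$
\Psi_N(\omega)=\begin{cases}\sum_{j\in N}h_j^2(\omega),&\omega\in\Omega_0,\\ n\log(eV),&\omega\notin\Omega_0.\end{cases}
$$

**Lemma S4.** *There are positive constants $c_0$, $c_1$, $n_0$ and $C$ with the following property. Let $n\ge n_0$ and $N\subset I\subset\{1,\dots,n\}$. Suppose that $\theta_j=0$ for $j\in N$, and that $s=n-|N|$ satisfies $1\le s\le c_0n$. Then the posterior $\Pi^I$ given $(T_j)_{j\in I}$ satisfies*
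$$
E\Big(\int e^{c_1\Psi_N}d\Pi^I\Big)^{1/4}\le L_s^{Cs}.
$$

*Proof.* Write $L=L_s$, $\Psi=\Psi_N$ and $\zeta=s/n$, and take $c_0\le1/4$. Let $q_j=f_{\delta_j}$ for $j\in N$, and $q_j=f_{\delta_j}+\zeta w$ for $j\in I\setminus N$. The posterior density is proportional to
$$
\pi(b)\prod_{j\in I}(p_{j,\omega}/q_j)(T_j). \tag{S6}
$$
For $|b|\le1$ and all $t$,
$$
\Big|\log\frac{f(t-b)+\zeta w(t)}{f(t)+\zeta w(t)}\Big|\le C(1+L|b|). \tag{S7}
$$
Indeed, if $e^t\le8L$, then $|\log f(t-b)-\log f(t)|\le CL|b|$. Otherwise both densities are at most $C\exp(-e^t/4)\le C\zeta w(t)$.

*The normalizing constant.* Restrict (S6) to $|b|\le n^{-1/2}$, $\zeta\le\varepsilon\le2\zeta$ and $u\le\zeta$. For $j\in I\setminus N$, Lemma S1(ii) and (S7) give $p_{j,\omega}\ge cq_j$. For $j\in N$, we have $p_{j,\omega}\ge e^{-C\zeta}f_{\delta_j}(\cdot-b)$. With $G=\sum_{j\in N}e^{T_j}$,
$$
\prod_{j\in N}\frac{f_{\delta_j}(T_j-b)}{f_{\delta_j}(T_j)}=\exp\Big\{-b\sum_{j\in N}\delta_j-(e^{-b}-1)G\Big\}.
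$$
By Jensen's inequality, the average of this over $|b|\le n^{-1/2}$ is at least $e^{-G/n}$. The integral of (S6) is therefore at least $e^{-Cs}n^{-5/2}e^{-G/n}$.

Since $Ee^{G/(2n)}\le C$, the Cauchy-Schwarz inequality reduces the lemma to
$$
E\Big\{n^{5/2}\int U(\omega)\prod_{j\in N}\frac{p_{j,\omega}}{f_{\delta_j}}(T_j)\,d\omega\Big\}^{1/2}\le L^{Cs}, \tag{S8}
$$
where $U=\pi(b)e^{c_1\Psi}\prod_{j\in I\setminus N}\|p_{j,\omega}/q_j\|_\infty$.

*A partition.* Divide $\Omega$ into boxes with side $1/\lceil\sqrt n\rceil$ in $b$ and sides $1/(2n)$ in $\varepsilon$ and $u$. Arrange them so that $\Omega_0$ is a union of boxes, up to a null set. For a box $B$, let $A_j(B)$ be the supremum of $\int(f_{\delta_j}\bar p)^{1/2}$ over mixtures $\bar p$ of $\{p_{j,\omega}:\omega\in B\}$.

We use the square-root argument of Walker (2004). The average over $B$ of the product in (S8) factors as $\prod_{j\in N}(\bar p_j/f_{\delta_j})(T_j)$, where each $\bar p_j$ is such a mixture and depends only on earlier observations. Each box has volume at most $n^{-5/2}$. By subadditivity of the square root and successive conditioning, the left side of (S8) is at most
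$$
\sum_B\Big(\sup_BU\Big)^{1/2}\prod_{j\in N}A_j(B). \tag{S9}
$$

Within a box, the squared Hellinger distances between the densities $p_{j,\omega}$ are at most $C/n$. For changes in $b$ this follows from (P5) and convexity. For changes in $\varepsilon$ and $u$ it follows from the total variation distance. By convexity, each mixture is equally close to every member of the box. Hence
$$
A_j(B)\le1-h_j^2(\omega)/4+C/n\quad\text{for every }\omega\in B. \tag{S10}
$$

*Boxes inside $\Omega_0$.* If $\sigma>\zeta$, then $\log(e^2/\sigma)\le L$. Averaging Lemma S1(iii) over $j\in N$ thus gives
$$
nb^2\le C\Psi,\qquad n\sigma\le s+CL^{\delta_+}\Psi. \tag{S11}
$$
For $j\in I\setminus N$, Lemma S1(ii) and (S7) give $\|p_{j,\omega}/q_j\|_\infty\le Ce^{CL|b|}(1+\sigma/\zeta)$. By (S11) and $\zeta L^2\le C$,
$$
CsL|b|\le\frac\Psi{32}+Cs,\qquad s\log\Big(1+\frac\sigma\zeta\Big)\le s\log\Big(2+\frac{CL^{\delta_+}\Psi}s\Big)\le\frac\Psi{32}+Cs\log L.
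$$
Thus $U\le L^{Cs}e^{\Psi/8}$ when $c_1\le1/16$. By (S10), the box $B$ contributes at most $L^{Cs}\exp(-\sup_B\Psi/8)$ to (S9).

By (S11), $\Psi\ge cnb^2+cL^{-\delta_+}(n\sigma-s)$. Summation over the three coordinates gives
$$
\sum_{B\subset\Omega_0}\exp\big(-\sup_B\Psi/8\big)\le Ce^{Cs}L^{2\delta_+}.
$$
These boxes therefore contribute at most $L^{Cs}$ in total.

*Boxes outside $\Omega_0$.* Let $V_B=\sup_BV$, and note that $V\ge cV_B$ on $B$. For large $n$, parts (i) and (iii) of Lemma S1 and (S10) give
$$
A_j(B)\le\min\{1-c,\,CV_B^{-1/16}\}\le(eV_B)^{-c_*}
$$
for a constant $c_*>0$. Also $U\le2V(eV)^{c_1n}(CV/\zeta)^s$.

Take $c_1=\min\{1/16,c_*/4\}$. Since $\zeta\log(C/\zeta)\to0$ as $\zeta\to0$, we can choose $c_0$ small and $n_0$ large so that $U\le(eV)^{c_*n/2}$. As $|N|\ge n/2$, these boxes contribute at most
$$
\sum_B(eV_B)^{-c_*n/4}\le Cn^{5/2}e^{-c_*n/4}\int V^{-2}d\omega\le C.
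$$
This proves (S8). ∎

## S5 Proof of Theorem 3

As before, take $\beta_0=1$. Write $N=S^c$, $L=L_s$ and $\Delta=\sum_{i\in N}\delta_i\ell(\lambda_i,1)$. Theorem 2 gives $R(\lambda,\hat\lambda^*)\le R_0\le Cn$. We may therefore assume that $n$ exceeds a large constant and that $s+\Delta\le c_2n$, where $c_2\le c_0$ is a small constant.

**Step 1: the global parameters.** Let $\theta^\circ$ agree with $\theta$ on $S$ and vanish on $N$. Then ${\rm KL}(P_\theta\|P_{\theta^\circ})=\Delta$. Apply the entropy inequality $E_\theta Z\le\Delta+\log E_{\theta^\circ}e^Z$ to $Z=\frac14\log\int e^{c_1\Psi_N}d\Pi$. Jensen's inequality and Lemma S4 give
$$
E\int_{\Omega_0}\sum_{i\in N}h_i^2\,d\Pi\le C(s\log L+\Delta). \tag{S12}
$$

Define the event
$$
\mathcal E_i=\Big\{\int_{\Omega\setminus\Omega_0}V\,d\Pi_i\le\frac1n\Big\},
$$
which depends only on $T_{-i}$. We claim that
$$
\Pr(\mathcal E_i^c)\le e^{-cn}. \tag{S13}
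$$
Let $N'=\{j\in N\setminus\{i\}:|\theta_j|\le1/2\}$. Then $s'=n-|N'|$ satisfies $1\le s'\le s+1+C\Delta\le Cc_2n$. Let $\theta'$ be $\theta$ with the coordinates in $N'$ set to zero.

On $\mathcal E_i^c$, we have $\int e^{c_1\Psi_{N'}}d\Pi_i\ge e^{c_1n}/n$. For small $c_2$ and large $n$, Lemma S4 and Markov's inequality give
$$
{\Pr}_{\theta'}(\mathcal E_i^c)\le n^{1/4}e^{-c_1n/4}L_{s'}^{Cs'}\le e^{-c_1n/8}.
$$
By (P5), $\int P_\theta^2/P_{\theta'}\le e^{C\Delta}\le e^{Cc_2n}$. The Cauchy-Schwarz inequality now yields (S13) when $c_2$ is small enough.

**Step 2: conditional risks.** Put $\mathcal R_i=E\{\ell(\lambda_i,\hat\lambda_i^*)\mid T_{-i}\}$. For fixed $T_{-i}$, the estimator $\hat\lambda_i^*$ is a univariate posterior mean under a proper prior, with marginals $p_i$ and $p_i^-$. Theorem 1 with $n=1$ gives
$$
\mathcal R_i=r(\delta_i)+E\Big\{\log\frac{p_i^-(T_i-W_i)}{p_i(T_i)}\,\Big|\,T_{-i}\Big\}\le{\rm KL}\{f_{\delta_i}(\cdot-\theta_i)\|p_i\}. \tag{S14}
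$$
By Lemmas S1(i) and S3, the ratio in (S14) is at most $C(1+W_i^2)\Lambda_i\le C(1+W_i^2)(n+1)$. Hence $\mathcal R_i\le C\log n$ always, and (S13) gives
$$
\sum_{i=1}^n\delta_iE(\mathcal R_i1_{\mathcal E_i^c})\le C. \tag{S15}
$$

**Step 3: coordinates in $N$.** On $\mathcal E_i$, we have $\Pi_i(\Omega_0)\ge1-1/n$. By (S14), convexity of the divergence and Lemma S1(iv),
$$
\mathcal R_i1_{\mathcal E_i}\le\frac2n+C\ell(\lambda_i,1)+C\int_{\Omega_0}h_i^2\,d\Pi_i.
$$
If $|\theta_i|>1$, the last integral is at most $2\le C\ell(\lambda_i,1)$.

Suppose that $|\theta_i|\le1$. Since $p_i\le C$, Lemma S1(ii) gives, on $\Omega_0$,
$$
\Pi(d\omega)=\frac{p_{i,\omega}(T_i)}{p_i(T_i)}\Pi_i(d\omega)\ge c\,1(|T_i|\le1)\,\Pi_i(d\omega).
$$
The event $\{|T_i|\le1\}$ is independent of $\Pi_i$ and has probability at least $c$. Therefore $E\int_{\Omega_0}h_i^2d\Pi_i\le CE\int_{\Omega_0}h_i^2d\Pi$. Summing over $N$ and using (S12), we obtain
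$$
\sum_{i\in N}\delta_iE(\mathcal R_i1_{\mathcal E_i})\le C(s\log L+\Delta). \tag{S16}
$$

**Step 4: coordinates in $S$.** On $\mathcal E_i$, Lemma S1 gives $p_i^1\ge cw$. Thus, by Lemma S3, the quantity $X_i=p_i(T_i)/w(T_i)$ satisfies
$$
X_i\ge c/\Lambda_i\ge c/(n+1).
$$
Let $\gamma_i'=(1-1/L)\gamma(T_i,W_i)\in(0,1)$. Integrate Lemma S2 over $\Omega_0$ against $\Pi_i$, using Jensen's inequality, and use Lemma S1(i) on the complement. On $\mathcal E_i$, this gives
$$
\frac{p_i^-(T_i-W_i)}{w(T_i)}\le(Le^{W_i})^CX_i^{\gamma_i'}+\frac{C(1+W_i^2)}n.
$$
Since $X_i^{\gamma_i'}\ge c/n$, the second term can be absorbed into the first by increasing $C$. Consequently, on $\mathcal E_i$,
$$
\log\frac{p_i^-(T_i-W_i)}{p_i(T_i)}\le(1-\gamma_i')\log(1+\Lambda_i)+C(W_i+\log L).
$$

The variable $W_i$ is independent of $T$, so (S5) gives
$$
\delta_iE(1-\gamma_i'\mid T)=\delta_i-(1-1/L)k_i=1+k_i/L.
$$
By (S14), concavity of the logarithm and Lemma S3,
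$$
\begin{aligned}
\sum_{i\in S}\delta_iE(\mathcal R_i1_{\mathcal E_i})&\le\Big(1+\frac{\delta_+}L\Big)E\sum_{i\in S}\log(1+\Lambda_i)+Cs\log L\\
&\le\Big(1+\frac{\delta_+}L\Big)s\log\Big(1+\frac{n+1}s\Big)+Cs\log L\\
&\le s\log\frac ns+Cs\log L.
\end{aligned}
$$
Adding (S15) and (S16) completes the proof. ∎

## S6 Proof of Theorem 4

The upper bound follows from Theorem 3. For the lower bound, we use the standard device of independent blocks with one signal in each. Let $d=\lfloor n/s\rfloor$. We may assume that $d$ exceeds a large constant, since otherwise the asserted bound is negative for large $C$.

Take $s$ disjoint blocks of $d$ indices, and put
$$
\lambda_j^\dagger=\Big(\frac{\log d}d\Big)^{1/\delta_j}<1.
$$
Independently in each block, choose an index $i$ uniformly and set $\lambda_i=\lambda_i^\dagger$. Set all other means equal to $1$. This prior is supported on $\Theta_s$.

The likelihood ratio of $\lambda_j^\dagger$ against $1$ is
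$$
Z_j=(\lambda_j^\dagger)^{-\delta_j}\exp\{-\delta_jy_j(1/\lambda_j^\dagger-1)\}\le\frac d{\log d}.
$$
Condition on $i$ being the chosen index of its block. The sum of the other $Z_j$ in that block has mean $d-1$ and variance at most $d^2/\log d$. By Chebyshev's inequality, it is at least $d/4$ with probability at least $1-16/\log d$.

On this event, the posterior probability that $i$ was chosen is $Z_i/\sum_jZ_j\le4/\log d\le1/2$, where the sum runs over the block. The posterior mean of $\lambda_i$ is then at least $1/2$, so its loss in coordinate $i$ is at least
$$
\delta_i(-\log\lambda_i^\dagger-1-\log2)\ge\log d-\log\log d-2\delta_+.
$$
The posterior mean is the Bayes estimator. The minimax risk is therefore at least
$$
s\Big(1-\frac{16}{\log d}\Big)(\log d-\log\log d-2\delta_+)\ge s\log\frac ns-Cs\log L_s.\qquad∎
$$
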